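# Trading factorizations for projections in relative scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a homogeneous convex function over an affine subspace. The subdifferential of the function at the origin is assumed to have a ν-self-concordant barrier centered at the origin. A method accesses the subspace by projecting onto it in Euclidean metrics of its own choice. Each new metric requires a matrix factorization, and only operations with the subspace are counted. Given a feasible point within a factor of two of the optimum, the best deterministic method with r metrics needs

$$\Theta\left(\nu r\,(\delta^{-1/(2r)}-1)^2\right)$$

projections to reach relative accuracy δ, in the worst case over all dimensions. This holds for $\nu\ge30$, $\delta\le\frac14$ and $r\le\min\{\frac{\nu}{20},\sqrt\nu\ln\frac1\delta\}$. The formula joins the rate $\nu/\delta$ of Nesterov's one-factorization scheme to the rate $\sqrt\nu\ln\frac1\delta$ of short-step path following. For fixed δ, the same order of complexity holds when the objective is a norm.

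**Keywords:** convex optimization, relative accuracy, lower complexity bounds, self-concordant barriers, gradient methods, interior-point methods.

## 1 Introduction

**Motivation.** Nesterov [10] showed how to minimize a homogeneous convex function over an affine subspace with relative accuracy δ after a single matrix factorization. His fastest scheme takes $O(\frac1{\alpha\delta}\ln\frac1\alpha)$ iterations, where α measures how well the subdifferential at the origin is approximated by an ellipsoid. If this set has a ν-self-concordant barrier centered at the origin, the Hessian of the barrier gives $1/\alpha\le\nu+2\sqrt\nu$. The competitor considered in [10] is short-step path following. It takes $O(\sqrt\nu\ln\frac\nu\delta)$ iterations, but factorizes a new matrix at each of them.

This comparison raises two questions. Could a better choice of the single matrix reduce $\nu/\delta$? What can be achieved with two factorizations, or with r of them? We answer both by matching upper and lower bounds. In the lower bound the metrics may be dense and arbitrarily ill-conditioned. They may be chosen adaptively and reused in any order.

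Several earlier results are related to ours. Richtárik [14] improved the logarithmic overhead of the schemes in [10]. Lower bounds for matrix-vector methods are known for linear equations [9, 2], saddle-point problems [13] and matrix games (see [5, 15]). In those models the method cannot change the geometry by solving a linear system. The lower bounds for interior-point methods in [3, 1] concern trajectories that follow a central path. We know of no earlier lower bound that treats factorizations and solves as separate resources. We borrow from Nemirovsky [9] the device of answering each query with directions orthogonal to everything seen before.

Reusing a factorization is an old idea. It appears in the partial updating for linear programming of [6], and in the lazy Hessians of [4]. Operator splitting along a central path is used in [8]. Our scheme applies the Halpern iteration, as analyzed in [7], to the Peaceman–Rachford operator in a frozen barrier metric. Its analysis covers arbitrary barriers and does not require the frozen Hessian to remain close to the current one.

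**Contents.** Section 2 defines the problem and the class of methods. Section 3 gives a scheme that reduces its error bound by a factor ρ with one factorization and $O(\nu(\rho-1)^2/\rho)$ projections, provided that ρ is at least the size of a short step. Section 4 proves the lower bound. It applies to deterministic methods with N projections and $r\le\nu/20$ metrics, and uses a second-order cone problem of dimension $O(\nu(N+\nu))$. Section 5 combines the two bounds, discusses the starting point, and treats symmetric objectives.

**Notation.** We write $|\cdot|$ for the standard Euclidean norm, and $\perp$ refers to the standard inner product. A *metric* is a symmetric matrix $H\succ0$. It defines the norms

$$\|v\|_H=\langle Hv,v\rangle^{1/2},\qquad \|u\|_H^*=\langle u,H^{-1}u\rangle^{1/2}.$$

The projection onto an affine subspace $\mathcal L$ in the norm $\|\cdot\|_H$ is denoted by $\pi_{\mathcal L,H}$. It does not change when H is multiplied by a positive number. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

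## 2 Conic problem and projection methods

Let $Q\subset R^m$ be a compact convex set with a ν-self-concordant barrier ψ such that $\psi'(0)=0$. Our problem is

$$\text{Find } f^*=\min_{v\in\mathcal L}F(v),\qquad F(v)=\max_{u\in Q}\langle v,u\rangle,\qquad \mathcal L=v_0+L, \tag{2.1}$$

where L is a linear subspace and $0\notin\mathcal L$. Thus $f^*>0$. We will use weak duality:

$$\langle v,u\rangle\le f^*\qquad\text{for } v\in\mathcal L,\ u\in Q\cap L^\perp. \tag{2.2}$$

The structural model $\min\{F(Ax):Cx=b\}$ of [10] takes the form (2.1) with $v=Ax$. A projection onto $\mathcal L$ is then a constrained least-squares problem with the matrix $A^THA$. All projections in the same metric can share one factorization.

**Definition 1** *An $(r,N)$-method is a deterministic procedure that knows F, ψ and $v_0$. It accesses $\mathcal L$ only through at most N calls $(H,v)\mapsto\pi_{\mathcal L,H}(v)$, in which at most r different metrics occur. It has accuracy δ for F if, whenever $F(v_0)\le2f^*$, it returns a point $\bar v\in\mathcal L$ with $F(\bar v)\le(1+\delta)f^*$.*

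*We denote by $N^*(\nu,r,\delta)$ the least N such that every F as above, in every dimension, admits an $(r,N)$-method of accuracy δ.*

Computations that do not involve $\mathcal L$ are free. The assumption on $v_0$ is discussed in Section 5.2.

**Example 1** In the variables $v=Ax$, each iteration of scheme (4.12) of [10] makes two projections onto $\mathcal L$, each followed by a radial projection onto a ball. All of them use the same metric, so $r=1$.

The Newton step for minimizing $\psi(u)-t\langle v_0,u\rangle$ over $L^\perp$ is $H(\pi_{t\mathcal L,H}(g)-g)$, where $g=\psi'(u)$ and $H=[\psi''(u)]^{-1}$. So path following belongs to our class with $r=N$. □

We need some standard properties of a ϑ-self-concordant barrier φ for Q. Let $\|\cdot\|_u$ and $\|\cdot\|_u^*$ be the norms of the metric $\varphi''(u)$. For $u,y\in\operatorname{int}Q$,

$$\|\varphi'(u)\|_u^*\le\sqrt\vartheta,\qquad \langle\varphi'(u),y-u\rangle\le\vartheta, \tag{2.3}$$

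$$\max\{\|y-u\|_u,\ \|\varphi'(y)-\varphi'(u)\|_u^*\}\le1+\langle\varphi'(y)-\varphi'(u),y-u\rangle. \tag{2.4}$$

For (2.3), see [11, Section 4.2]. For (2.4), Theorem 4.1.7 of [11] bounds the inner product from below by $s^2/(1+s)\ge s-1$, where $s=\|y-u\|_u$. The same theorem applies to the Legendre transform of φ, which is also self-concordant [12, Section 2.4].

Apply (2.4) to u and the midpoint of $[u,y]$, and apply (2.3) at this midpoint. This gives

$$\|y-u\|_u\le2\vartheta+2-\langle\varphi'(u),y-u\rangle. \tag{2.5}$$

By continuity, (2.3) and (2.5) hold for all $y\in Q$.

## 3 A scheme with few factorizations

Define

$$\varphi(u)=\psi(u)-\nu\ln\big(F(v_0)-\langle v_0,u\rangle\big),\qquad \vartheta=2\nu,\qquad t_0=\frac{\nu}{F(v_0)}.$$

Then φ is a ϑ-self-concordant barrier for the same set Q, and $\varphi'(0)=t_0v_0$. For $t>0$, let $u(t)$ minimize $\varphi(u)-t\langle v_0,u\rangle$ over $L^\perp$. By the optimality condition,

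$$v(t):=\tfrac1t\varphi'(u(t))\in\mathcal L.$$

The points at which we take Hessians need not belong to $L^\perp$. The following lemma gives a condition under which such a point still provides a useful metric.

**Lemma 1** *Let $0<s\le t$, $\eta=1-s/t$ and $W\ge\max\{1,\vartheta\eta^2\}$. Suppose that $u\in\operatorname{int}Q$ satisfies*

$$\langle\varphi'(u)-sv(t),\,u-u(t)\rangle\le W.$$

*Then*

$$\|u-u(t)\|_u\le12W,\qquad \|\varphi'(u)-sv(t)\|_u^*\le5W,\qquad \eta\langle\varphi'(u),u-u(t)\rangle\le W.$$

**Proof:**
Let $h=u(t)-u$ and $g(\lambda)=\langle\varphi'(u+\lambda h),h\rangle$. Put $a=g(0)$ and $b=g(1)\ge a$. The assumption says that $(1-\eta)b\le W+a$. Hence

$$0\le(1-\eta)(b-a)\le W+\eta a,$$

which proves the third inequality.

We claim that $\eta a\le2W$. We may assume $a>0$. By (2.3), $g'\ge g^2/\vartheta$. Integration gives $\frac1a-\frac1b\ge\frac1\vartheta$, that is, $a\le b(1-a/\vartheta)$. Therefore

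$$(1-\eta)a\le(W+a)(1-a/\vartheta)\le W+a-a^2/\vartheta.$$

So $a^2\le\vartheta(W+\eta a)$, and thus $(\eta a)^2\le W(W+\eta a)$. This proves the claim, and we obtain $(1-\eta)(b-a)\le3W$.

Now

$$\varphi'(u)-sv(t)=\eta\varphi'(u)+(1-\eta)\big(\varphi'(u)-\varphi'(u(t))\big).$$

By (2.3) and (2.4), the dual norm of this vector is at most $\eta\sqrt\vartheta+3W+1\le5W$.

If $\eta\le\frac12$, then (2.4) gives $\|h\|_u\le1+6W$. Otherwise $\vartheta\le4W$ and $-a\le2W$, so (2.5) gives $\|h\|_u\le12W$. □

Choose $\rho>1$, and put

$$t_j=\rho^jt_0,\qquad \omega=\vartheta(1-1/\rho)^2,\qquad k=\lceil14000\,\rho\,\omega\rceil.$$

We have not tried to optimize the constant.

> **Method $P(\rho,r)$** (3.1)
>
> Set $u_0=0$, $\bar p_0=t_0v_0$, $\bar t_0=t_0$.
>
> **for** $j:=0$ **to** $r-1$ **do**
>
> 1. Set $B=\rho\,\varphi''(u_j)$, $H=B^{-1}$, $z_0=\rho\,\varphi'(u_j)+Bu_j$.
> 2. For $i=0,\dots,k-1$, find $y_i$ from the equation $\varphi'(y_i)+By_i=z_i$, and set
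> $$\tilde z_i=\varphi'(y_i)-By_i,\qquad q_i=\pi_{t_{j+1}\mathcal L,H}(\tilde z_i),\qquad z_{i+1}=\tfrac1{i+2}z_0+\tfrac{i+1}{i+2}(2q_i-\tilde z_i).$$
> 3. Set $u_{j+1}=y_{k-1}$, $p_{j+1}=q_{k-1}$, $\bar p_{j+1}=p_{j+1}+\frac12\bar p_j$, $\bar t_{j+1}=t_{j+1}+\frac12\bar t_j$.
>
> **Output:** $\bar v=\bar p_r/\bar t_r$.

The equation for $y_i$ is a proximal step for the known function φ and does not involve L. A projection onto $t\mathcal L$ is a rescaled projection onto $\mathcal L$. Thus (3.1) is an $(r,rk)$-method.

**Theorem 1** *If $\omega\ge1$, then for any $v_0\in\mathcal L$ the output of (3.1) belongs to $\mathcal L$ and satisfies*

$$F(\bar v)-f^*\le40\,\rho^{-r}F(v_0).$$

**Proof:**
For $t\ge t_j$, let $W_j(t)=\vartheta(1-t_{j-1}/t)^2$. This function is increasing, and $\omega\le W_j(t)\le\vartheta$. For $t\ge t_{j+1}$ we have $t-t_{j-1}\le2(t-t_j)$. Hence

$$W_j(t)\le4W_{j+1}(t),\qquad W_j(t_{j+1})\le4\omega.$$

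We prove by induction that

$$\langle\varphi'(u_j)-t_jv(t),\,u_j-u(t)\rangle\le W_j(t)\qquad\text{for all } t\ge t_j. \tag{3.2}$$

For $j=0$ the left-hand side vanishes, because $v_0-v(t)\in L$ and $u(t)\in L^\perp$.

Consider stage j. Let $s=t_{j+1}$ and $\|\cdot\|=\|\cdot\|_H$, and denote by T the mapping $z_i\mapsto2q_i-\tilde z_i$. Note that

$$\|p+Bu\|^2-\|p-Bu\|^2=4\langle p,u\rangle. \tag{3.3}$$

Since $\varphi'$ is monotone, the mapping $z_i\mapsto\tilde z_i$ is nonexpansive. In T it is followed by the reflection in $s\mathcal L$, which is an isometry. So T is nonexpansive.

For $t\ge s$, this reflection takes $sv(t)-Bu(t)$ to

$$z(t):=sv(t)+Bu(t).$$

In particular, $z(s)$ is a fixed point of T. By (3.2) and Lemma 1,

$$\|z_0-z(t)\|\le\sqrt\rho\,\big(\|\varphi'(u_j)-t_jv(t)\|_{u_j}^*+\|u_j-u(t)\|_{u_j}\big)\le17\sqrt\rho\,W_j(t).$$

Step 2 is the Halpern iteration for T. By [7, Theorem 2.1], for a nonexpansive T with a fixed point $z^*$ this iteration satisfies

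$$\|z_i-Tz_i\|\le\tfrac2{i+1}\|z_0-z^*\|.$$

Also $\|z_i-z^*\|\le\|z_0-z^*\|$, by induction on i. Hence for $z=z_{k-1}$ we have

$$\|z-Tz\|\le\frac{136\sqrt\rho\,\omega}{k},$$

$$\|z-z(t)\|\le2\|z_0-z(s)\|+\|z_0-z(t)\|\le204\sqrt\rho\,W_{j+1}(t).$$

Using (3.3) and the reflection, we get

$$\begin{aligned}\langle\varphi'(u_{j+1})-sv(t),\,u_{j+1}-u(t)\rangle&=\tfrac14\big(\|z-z(t)\|^2-\|Tz-z(t)\|^2\big)\\&\le\tfrac12\|z-Tz\|\,\|z-z(t)\|\le\frac{13872\,\rho\,\omega}{k}\,W_{j+1}(t).\end{aligned}$$

This completes the induction. Write $g_j=\varphi'(u_j)$. Since $p_{j+1}-g_{j+1}=\frac12(Tz-z)$, we also have

$$\|p_{j+1}-g_{j+1}\|_{u_j}^*\le68\rho\,\omega/k\le\tfrac12. \tag{3.4}$$

It remains to estimate the output. Let $\hat u=u(2t_r)$. For each $j\le r$, Lemma 1 applies with $s=t_j$, $t=2t_r$, $W=\vartheta$ and $\eta\ge\frac12$. It gives

$$\|u_j-\hat u\|_{u_j}\le12\vartheta,\qquad \langle g_j,u_j-\hat u\rangle\le2\vartheta.$$

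Fix $y\in Q$. By (2.5), and since $\vartheta\ge2$,

$$\|y-\hat u\|_{u_j}\le17\vartheta-\langle g_j,y-\hat u\rangle.$$

Put $\varepsilon_j=\langle\bar p_j-g_j,y-\hat u\rangle$. Then $\varepsilon_0=0$, and (3.4) gives

$$\varepsilon_{j+1}\le\tfrac12\|y-\hat u\|_{u_j}+\tfrac12\langle\bar p_j,y-\hat u\rangle\le\tfrac12(17\vartheta+\varepsilon_j).$$

Thus $\varepsilon_r\le17\vartheta$. By (2.3),

$$\langle\bar p_r,y-\hat u\rangle=\varepsilon_r+\langle g_r,y-u_r\rangle+\langle g_r,u_r-\hat u\rangle\le20\vartheta.$$

The point $\bar v$ is a convex combination of points of $\mathcal L$. Maximizing over y and using (2.2), we conclude that

$$F(\bar v)\le\langle\bar v,\hat u\rangle+20\vartheta/\bar t_r\le f^*+40\nu/t_r=f^*+40\rho^{-r}F(v_0).$$

□

## 4 Lower complexity bound

We answer the calls of a method without fixing L in advance. A *state* consists of two subspaces $L_0$ and M, and two finite families of vectors $x_i$, $s_i$, $i\in I$, such that

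$$L_0\perp M,\qquad x_i\perp M,\qquad s_i\perp L_0,\qquad \langle x_i,s_i\rangle=1,\qquad \langle x_i,s_j\rangle=0\ \ (i\ne j).$$

A subspace L is *admissible* if $L_0\subseteq L\subseteq M^\perp$. Thus $x_i$ may still turn out to lie in L, or $s_i$ may turn out to lie in $L^\perp$.

The *size* of a state is the dimension of the span of $L_0$, M and both families. The next lemma shows that one call can be answered by a small change of the state.

**Lemma 2** *Consider a state of size ℓ, a metric H, a vector q, and subspaces Ξ and Σ of dimension at least $2\ell+4$. Then there are $y\in R^m$, $\xi\in\Xi$, $\sigma\in\Sigma$ and $c\in R^I$ with*

$$\|\xi\|_H=\|\sigma\|_H^*=1,\qquad |c|^2\le2,$$

*such that the following objects again form a state:*

$$L_0+Ry,\qquad M+R\,H(q-y),\qquad x_i+c_i\xi,\qquad s_i-c_i\sigma.$$

*Every L admissible for the new state satisfies $\pi_{L,H}(q)=y$.*

**Proof:**
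Let $l\in L_0$ and $a\in R^I$ minimize

$$\Big\|q-l-\sum_ia_ix_i\Big\|_H^2+|a|^2.$$

Put $y_0=l+\sum_ia_ix_i$ and $w_0=H(q-y_0)$. The optimality conditions and the definition of a state give

$$y_0\perp M,\qquad w_0\perp L_0,\qquad \langle x_i,w_0\rangle=\langle s_i,y_0\rangle=a_i,\qquad \langle y_0,w_0\rangle=|a|^2.$$

Let V be the span of the state and $w_0$. Choose $\xi\in\Xi$ with $\xi,H\xi\perp V$. Then choose $\sigma\in\Sigma$ with $\sigma,H^{-1}\sigma\perp V$ and $\sigma\perp\xi$. Each choice is subject to at most $2\ell+3$ homogeneous linear equations. So both vectors can be taken nonzero and normalized as required. Define

$$\zeta=\frac{|a|}{\sqrt2}(\xi+H^{-1}\sigma),\qquad y=y_0+\zeta,\qquad w=H(q-y)=w_0-H\zeta,\qquad c=\frac{\sqrt2\,a}{|a|},$$

with $c=0$ if $a=0$.

Both ζ and $H\zeta$ are orthogonal to V. Hence $y\perp M$, $w\perp L_0$, and

$$\langle y,w\rangle=|a|^2-\|\zeta\|_H^2=0.$$

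Further, $\langle\xi,H\zeta\rangle=\langle\sigma,\zeta\rangle=|a|/\sqrt2$. Therefore

$$\langle x_i+c_i\xi,w\rangle=\langle s_i-c_i\sigma,y\rangle=a_i-c_i|a|/\sqrt2=0.$$

The remaining conditions of a state follow from $\xi,\sigma\perp V$ and $\xi\perp\sigma$. Finally, an admissible L contains y and is orthogonal to $H(q-y)$. These two properties characterize the projection. □

Let us define the hard function. Consider the space of vectors

$$v=(\tau_0;\ \tau_1,y_1;\ \dots;\ \tau_n,y_n),\qquad \tau_i\in R,\quad y_i\in R^{2d}.$$

Denote by $e_i$ the unit vector of the coordinate $\tau_i$, and by $E_i$ the subspace of the variable $y_i$. Let

$$K=\{v:\ \tau_0\ge0,\ \tau_i\ge|y_i|,\ i=1,\dots,n\},\qquad \bar e=\sqrt n\,e_0+\sum_{i=1}^ne_i.$$

The cone K is self-dual, and $|\bar e|^2=2n$. Let Q be the convex hull of the point $-\bar e$ and the set $\{s\in K:\langle\bar e,s\rangle=1\}$. Its support function is

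$$F(v)=\max\Big\{\frac{\tau_0}{\sqrt n},\ \max_{1\le i\le n}(\tau_i+|y_i|),\ -\langle\bar e,v\rangle\Big\}. \tag{4.1}$$

Put $\lambda(u)=(1-\langle\bar e,u\rangle)/(2n+1)$. Then $u\in Q$ if and only if $\lambda(u)\ge0$ and $u+\lambda(u)\bar e\in K$. Hence Q has the self-concordant barrier

$$\psi(u)=\Phi(u+\lambda(u)\bar e)-2\ln\lambda(u),\qquad \Phi(v)=-2n\ln\tau_0-\sum_{i=1}^n\ln(\tau_i^2-|y_i|^2),$$

with parameter $4n+2$. We have $\Phi'(\lambda\bar e)=-2\bar e/\lambda$ and $\langle\bar e,u+\lambda(u)\bar e\rangle+\lambda(u)\equiv1$. It follows that $\psi'(0)=0$.

**Theorem 2** *Let $1\le r\le n/4$ and $d=5N+4n+8$. If an $(r,N)$-method has accuracy δ for the function (4.1), then*

$$\delta\ge\frac12\left(1+\sqrt{\frac{8N}{rn}}\right)^{-2r}.$$

**Proof:**
Let

$$\Gamma=\Big(1+\sqrt{8N/(rn)}\Big)^r,\qquad \gamma=\sqrt n/\Gamma,\qquad v_0=\bar e+\gamma e_0.$$

Then $F(v_0)=1+1/\Gamma\le2$. A call $(H,v)$ amounts to asking for $\pi_{L,H}(v-v_0)$. We start from the state

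$$L_0=M=\{0\},\qquad I=\{0,\dots,n\},\qquad x_i=s_i=e_i.$$

*1. Bookkeeping.* Number the metrics in the order of their first appearance. To metric l we will assign two indices $i_l,j_l\ge1$ and two vectors

$$X_l\in L_0\cap(e_{i_l}+K),\qquad S_l\in M\cap(e_{j_l}+K).$$

The families of the state will always have the form

$$x_i=e_i+\sum_l\xi_{il},\qquad s_i=e_i+\sum_l\sigma_{il},\qquad \xi_{il}\in E_{i_l},\quad \sigma_{il}\in E_{j_l}.$$

Here the sums run over the metrics seen so far. Define

$$\hat x_i=x_i+\sum_l|\xi_{il}|X_l,\qquad \hat s_i=s_i+\sum_l|\sigma_{il}|S_l.$$

Since $\xi+|\xi|e_j\in K$ for every $\xi\in E_j$, we have

$$\hat x_i\in(x_i+L_0)\cap(e_i+K),\qquad \hat s_i\in(s_i+M)\cap(e_i+K). \tag{4.2}$$

We measure these vectors by

$$\mu_i^2=\langle\bar e,\hat x_i\rangle^2+\langle\bar e,\hat s_i\rangle^2,\qquad \mu^2=\sum_{i\in I}\mu_i^2.$$

Initially $\mu=2\sqrt n$.

*2. A new metric.* Suppose that the l-th metric H appears. Take the two indices in $I\setminus\{0\}$ with the smallest values $\mu_i$. For each of them, let $h_i$ be the d-th largest eigenvalue of the form $\langle H\cdot,\cdot\rangle$ on $E_i$. Name the indices $i_l$ and $j_l$ so that $h_{i_l}\ge h_{j_l}$. Rescale H so that $h_{i_l}\ge1\ge h_{j_l}$.

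There are d-dimensional subspaces $\Xi_l\subset E_{i_l}$ and $\Sigma_l\subset E_{j_l}$ on which $\|\xi\|_H\ge|\xi|$ and $\|\sigma\|_H\le|\sigma|$, respectively. Since $|\sigma|^2\le\|\sigma\|_H\|\sigma\|_H^*$, we obtain

$$|\xi|\le\|\xi\|_H\ \text{ on }\Xi_l,\qquad |\sigma|\le\|\sigma\|_H^*\ \text{ on }\Sigma_l. \tag{4.3}$$

Set $X_l=\hat x_{i_l}$ and $S_l=\hat s_{j_l}$. These two vectors never change afterwards. Add $X_l$ to $L_0$, add $S_l$ to M, and delete both indices from I. By (4.2), this has the same effect as adding $x_{i_l}$ and $s_{j_l}$. Since $\langle x_i,s_j\rangle=0$ for $i\ne j$, we again have a state.

Before the deletion, the set $I\setminus\{0\}$ had at least $n-2(r-1)\ge n/2$ elements. Hence, with the value of μ at that moment,

$$\beta_l:=\big(\langle\bar e,X_l\rangle^2+\langle\bar e,S_l\rangle^2\big)^{1/2}\le(\mu_{i_l}^2+\mu_{j_l}^2)^{1/2}\le2\mu/\sqrt n. \tag{4.4}$$

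The first of these steps puts $S_1=e_{j_1}$ into M. From then on, for every admissible L we have $\tau_{j_1}\equiv1$ on $\mathcal L$. So $f^*\ge1$, and the assumption $F(v_0)\le2f^*$ holds. If the method makes no calls, we perform this step once with $H$ equal to the identity.

*3. A call.* We answer a call in metric l by Lemma 2. For Ξ and Σ we take the parts of $\Xi_l$ and $\Sigma_l$ orthogonal to the vectors ξ and σ used earlier for this metric. The size of the state is at most $2(n+1)+2N$, so our choice of d leaves enough dimensions. The subspaces $L_0$ and M only grow. Therefore all earlier answers remain correct for every admissible L.

Let $k_l$ be the number of calls in metric l during the whole run. The vectors ξ used for this metric are pairwise orthogonal, and $|\xi|\le1$ by (4.3). The same is true for the vectors σ. Thus, at any moment,

$$\sum_{i\in I}|\xi_{il}|^2\le2k_l,\qquad \sum_{i\in I}|\sigma_{il}|^2\le2k_l.$$

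*4. Growth of μ.* Since $\bar e\perp E_j$ for all j, we have

$$\langle\bar e,\hat x_i\rangle=\langle\bar e,e_i\rangle+\sum_l|\xi_{il}|\,\langle\bar e,X_l\rangle,$$

and similarly for $\hat s_i$. By the triangle inequality,

$$\mu\le2\sqrt n+\sum_l\sqrt{2k_l}\,\beta_l, \tag{4.5}$$

where the sum runs over the metrics seen so far.

Let $\Gamma_l=\prod_{h\le l}(1+\sqrt{8k_h/n})$, with $\Gamma_0=1$. We claim that $\mu\le2\sqrt n\,\Gamma_l$ while only l metrics have appeared. If this is true for all smaller values of l, then (4.4) gives $\beta_h\le4\Gamma_{h-1}$ for $h\le l$. Hence

$$\sqrt{2k_h}\,\beta_h\le2\sqrt n\,(\Gamma_h-\Gamma_{h-1}),$$

and the claim follows from (4.5).

Put $k_l=0$ for unused metrics. Since $\sum_l\sqrt{k_l}\le\sqrt{rN}$, the inequality between the arithmetic and geometric means gives $\Gamma_r\le\Gamma$. The index 0 is never deleted. So, at the end of the run,

$$\langle\bar e,\hat x_0\rangle\le2\sqrt n\,\Gamma,\qquad \langle\bar e,\hat s_0\rangle\le2\sqrt n\,\Gamma.$$

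*5. Two instances.* First take $L=L_0+R\hat x_0$, which is admissible. The point

$$v=v_0-\gamma\hat x_0=\bar e-\gamma(\hat x_0-e_0)$$

is feasible. It satisfies $\bar e-v\in K$ and $-\langle\bar e,v\rangle\le\gamma\langle\bar e,\hat x_0\rangle-2n\le0$. Hence $F(v)\le1$, and $f^*=1$.

Now take $L=L_0$, which is also admissible. The vector $u=\hat s_0/\langle\bar e,\hat s_0\rangle$ belongs to $Q\cap L^\perp$. By (2.2) and (4.2),

$$f^*\ge\langle v_0,u\rangle\ge1+\frac{\gamma}{\langle\bar e,\hat s_0\rangle}\ge1+\frac1{2\Gamma^2}.$$

The method returns the same point $\bar v$ in both instances. Feasibility in the second gives $F(\bar v)\ge1+\frac1{2\Gamma^2}$. Accuracy in the first gives $F(\bar v)\le1+\delta$. □

The two instances have different optimal values, so the same obstruction applies to estimating $f^*$.

## 5 Consequences

### 5.1 The optimal trade-off

**Theorem 3** *Let $\nu\ge30$, $0<\delta\le\frac14$ and $1\le r\le\min\{\frac\nu{20},\sqrt\nu\ln\frac1\delta\}$. Then*

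$$N^*(\nu,r,\delta)=\Theta\left(\nu r\,(\delta^{-1/(2r)}-1)^2\right). \tag{5.1}$$

*The lower bound needs only the first restriction on r, and the upper bound only the second.*

**Proof:**
Take $n=\lfloor(\nu-2)/4\rfloor\ge\nu/5$. Theorem 2 gives

$$N^*\ge\frac{\nu r}{40}\left((2\delta)^{-1/(2r)}-1\right)^2.$$

For the upper bound, run (3.1) with $\rho=(80/\delta)^{1/r}$. Then $\ln\rho\ge1/\sqrt\nu$, so $\omega\ge2\nu/(1+\sqrt\nu)^2\ge1$. By Theorem 1 the method has accuracy δ. The number of its calls is

$$rk=O\big(\nu r(\rho-1)^2/\rho\big)=O\big(\nu r(\sqrt\rho-1)^2\big).$$

Finally, $e^x-1=\Theta(e^x\min\{x,1\})$ for $x>0$. Replacing δ by $2\delta$ or by $\delta/80$ changes $x=\frac1{2r}\ln\frac1\delta$ by a bounded factor and also by a bounded amount. Hence both bounds have the order (5.1). □

For $r=1$, the complexity is $\Theta(\nu/\delta)$. So the estimate of [10] in the barrier metric is optimal up to its logarithmic factor, whichever single metric is used. For every fixed r, the complexity is of order $\nu\delta^{-1/r}$. For $r\ge\ln\frac1\delta$, formula (5.1) becomes

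$$r\cdot N^*=\Theta\left(\nu\ln^2\tfrac1\delta\right).$$

**Corollary 1** *Let $\nu\ge30$ and $e^{-\sqrt\nu}\le\delta\le\frac14$. Suppose that a projection costs one unit and a factorization costs κ units, where $1\le\kappa\le\nu$. Then*

$$\min_r\,[\kappa r+N^*(\nu,r,\delta)]=\Theta\left(\sqrt{\kappa\nu}\,\ln\tfrac1\delta\right).$$

**Proof:**
If $r>\nu/20$, then $\kappa r\ge\frac1{20}\sqrt{\kappa\nu}\ln\frac1\delta$. Otherwise Theorem 3 and the inequality $e^x-1\ge x$ give $rN^*=\Omega(\nu\ln^2\frac1\delta)$, and we use $\kappa r+N^*\ge2\sqrt{\kappa rN^*}$. For the upper bound, take $r=\lfloor\sqrt{\nu/\kappa}\,\ln\frac1\delta\rfloor$. □

A method uses no more metrics than projections. The case $\kappa=1$ therefore shows that, in this range of δ, order $\sqrt\nu\ln\frac1\delta$ projections are needed even if factorizations are free. For larger κ, scheme (3.1) improves the cost bound $\kappa\sqrt\nu\ln\frac1\delta$ of the short-step strategy by a factor of order $\sqrt\kappa$. No larger gain is possible in this model.

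### 5.2 Starting point

Suppose now that no point with $F(v_0)\le2f^*$ is given. The lower bound clearly remains valid.

**Corollary 2** *Under the assumptions of Theorem 3, let $\Lambda=\ln\max\{\nu,1/\delta\}$. Without a starting point, accuracy δ can be reached with r metrics and $O(N^*\Lambda^2/\ln^2\frac1\delta)$ projections. In particular, (5.1) is unchanged for $\delta\le1/\nu$.*

**Proof:**
Let $H_0=[\psi''(0)]^{-1}$. Up to scaling, the first metric of (3.1) has the form $H_0-gg^T$. By the optimality condition, the projection of q in this metric is one of the points $\pi_{\mathcal L,H_0}(q+\tau H_0^{-1}g)$, $\tau\in R$. These points depend affinely on τ. So two calls in $H_0$ and a one-dimensional minimization give the required projection, and $H_0$ can serve as the first metric.

If $r\le\Lambda$, we find a starting point by the scheme of [10, Theorem 5] in the metric $H_0$. This adds $O(\nu\ln\nu)=O(\nu\Lambda^2/r)$ calls.

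If $r>\Lambda$, we take $v_0=\pi_{\mathcal L,H_0}(0)$. By [10, Theorem 1], $F(v_0)\le(\nu+2\sqrt\nu)f^*\le3\nu f^*$. We then run (3.1) with $\rho=(120\nu/\delta)^{1/r}=O(1)$, which takes $O(\nu\Lambda^2/r)$ calls.

In both cases it remains to use $N^*=\Omega(\frac\nu r\ln^2\frac1\delta)$. □

### 5.3 Symmetric objective functions

The function (4.1) is not symmetric. In John's theorem, symmetry improves the rounding ratio from the dimension to its square root, a fact used in [10]. One might expect a similar improvement from ν to $\sqrt\nu$. We show that there is none. Our example is a vector-valued version of the classical $\gamma_2$ factorization norm.

**Theorem 4** *Let $\nu\ge30$, $r\ge1$ and $rN\le\nu/40$. There is a norm F whose dual ball has an even ν-self-concordant barrier, with the following properties.*

1. *If $\gamma_0\|\cdot\|_H\le F\le\gamma_1\|\cdot\|_H$ for some metric H, then $\gamma_0/\gamma_1\le5/\nu$.*
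2. *No $(r,N)$-method has accuracy $\delta<\frac13$ for F.*

**Proof:**
Let n be the largest power of two with $2n+4\le\nu$. Then $n\ge\nu/5$. Put $d=5N+10$ and $D=2n^2d$. For $U\in R^n\otimes R^n\otimes R^D$, let $U_j\in R^{n\times D}$ be its slice with second index j. Let $Q_0$ be the closure of the set of U for which there exist $\lambda,\mu\in R^n$ with

$$\mu>0,\qquad \sum_i\lambda_i<1,\qquad \sum_j\mu_j<1,\qquad \mathcal A:=\operatorname{Diag}(\lambda)-\sum_j\frac{U_jU_j^T}{\mu_j}\succ0.$$

This is a symmetric convex body. Denote its support function by $F_0$, and define

$$F(\tau,\tau',V)=|\tau|+|\tau'|+F_0(V),\qquad Q=[-1,1]^2\times Q_0.$$

*The barrier.* Along a direction $(\dot U_j,\dot\mu_j)$, the second derivative of $U_jU_j^T/\mu_j$ is positive semidefinite. The third derivative equals the second multiplied by $-3\dot\mu_j/\mu_j$. Thus $\mathcal A$ is concave, and $D^3\mathcal A\preceq-3D^2\mathcal A$ whenever $\mu\pm\dot\mu\ge0$.

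Under this condition, the composition rule [12, Proposition 5.1.7] says that $-\ln\det\mathcal A-\sum_j\ln\mu_j$ is a $2n$-self-concordant barrier. The two linear inequalities and the two segments add 4 to the parameter. Minimizing a barrier over some of its variables preserves self-concordance and the parameter [12, Proposition 5.1.5]. Minimization over λ and μ therefore gives an even $(2n+4)$-self-concordant barrier for Q.

*Rounding.* Let $e_1,\dots,e_n$ be the coordinate vectors of $R^n$, and let $h_1,\dots,h_n\in\{\pm1\}^n$ be the columns of a Hadamard matrix. For $g\in R^D$, put

$$\sigma_{ij}(g)=e_i\otimes e_j\otimes g,\qquad \xi_{ab}(g)=h_a\otimes h_b\otimes g.$$

Then

$$\sigma_{ij}(g)\in|g|\,Q_0,\qquad F_0(\xi_{ab}(g))\le|g|. \tag{5.2}$$

The first relation follows by letting $\lambda\to e_i$ and $\mu\to e_j$. The second follows from

$$\langle\xi_{ab}(g),U\rangle\le|g|\sum_j|U_j^Th_a|\le|g|\Big(\sum_j\mu_j\Big)^{1/2}\Big(\sum_j\frac{|U_j^Th_a|^2}{\mu_j}\Big)^{1/2}\le|g|\Big(\sum_i\lambda_i\Big)^{1/2}.$$

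For $|g|=1$, the families $\{\sigma_{ij}(g)\}$ and $\{\xi_{ab}(g)/n\}$ are orthonormal bases of the same subspace. Computing the trace of H on this subspace in both bases gives

$$\max_{a,b}\|\xi_{ab}(g)\|_H\ge n\min_{i,j}\|\sigma_{ij}(g)\|_H. \tag{5.3}$$

By (5.2), $F_0(\sigma_{ij}(g))\ge1\ge F_0(\xi_{ab}(g))$. Hence $\gamma_0/\gamma_1\le1/n$, which proves item 1.

*The lower bound.* Given a metric H, consider the d-th smallest eigenvalue of each form $g\mapsto\|\sigma_{ij}(g)\|_H^2$. Rescale H so that the least of these numbers is $1/n$. For the corresponding pair $(i,j)$, there is a d-dimensional subspace of vectors g on which $\|\sigma_{ij}(g)\|_H\le|g|/\sqrt n$. On this subspace,

$$\|\sigma_{ij}(g)\|_H^*\ge\sqrt n\,|g|.$$

We claim that for some pair $(a,b)$ there is a d-dimensional subspace on which

$$\|\xi_{ab}(g)\|_H\ge\sqrt n\,|g|.$$

Otherwise each of the $n^2$ inequalities $\|\xi_{ab}(g)\|_H^2<n$ holds for all unit g in some subspace of codimension at most $d-1$. The same is true of the $n^2$ inequalities $\|\sigma_{ij}(g)\|_H^2\ge1/n$. Since $D>2n^2(d-1)$, some unit g satisfies all of them, which contradicts (5.3).

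Take $v_0=(1,1,0)$ and the initial state

$$L_0=\{0\},\qquad M=R\,(0,1,0),\qquad I=\{0\},\qquad x_0=s_0=(1,0,0).$$

Then $F(v_0)=2$, and $f^*\ge1$ for every admissible L. Answer each call by Lemma 2, using the two subspaces just found for its metric. As before, keep the vectors used for the same metric pairwise orthogonal. The size of the state is at most $2N+3$, so there are enough dimensions.

At the end, $x_0=(1,0,X)$ and $s_0=(1,0,S)$. A metric used $k_l$ times contributes a vector $\xi_{ab}(g)$ to X and a vector $\sigma_{ij}(g')$ to S, where $|g|,|g'|\le\sqrt{2k_l/n}$. Moreover,

$$\sum_l\sqrt{2k_l/n}\le\sqrt{2rN/n}\le\tfrac12.$$

By (5.2), $F_0(X)\le\frac12$ and $S\in Q_0$.

For $L=L_0+Rx_0$, we get $f^*\le F(v_0-x_0)\le\frac32$. For $L=L_0$, the vector $(1,1,S)$ lies in $Q\cap L^\perp$, so $f^*\ge2$. The method returns the same point in both instances. Hence $1+\delta\ge\frac43$. □

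Thus, for fixed $\delta\le\frac14$ and r in the range of Theorem 3, the complexity is of order $\nu/r$ already for norms. We have not determined its full dependence on δ in the symmetric case. We also do not know whether randomized methods can improve on (5.1).
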